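# On the Sizes of the Clusters That Squared Error Finds in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

On Gaussian noise, all partitions of a sample into two clusters have the same distribution of squared error cost, and each beats any other with probability one half. This paper asks whether that neutrality between cluster sizes survives when the cost is minimized, and finds the exact bound that replaces it. To leading order, the best split of $n$ points in proportions $\alpha$ and $1-\alpha$ explains no more variation than the best bisection of $\rho(\alpha)n$ points. Here $\rho(\alpha)=e^{-z^2}/\{4\alpha(1-\alpha)\}$, where $z$ is the $\alpha$-quantile of the standard normal. The bound is uniform over all dimensions and all covariance matrices, and it is attained in dimension one. It follows that the optimal 2-means partition of any Gaussian sample is nearly a bisection, except with exponentially small probability. The conclusion persists under weak signals and, when the dimension grows first, under any i.i.d. noise with four moments. The main tool is a sharp isoperimetric-type inequality for the Parisi equation of spin glass theory.

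Key Words: Cluster sizes, high dimensions, cost function, Parisi equation

Running Title: Cluster Sizes in Noise

## 1 INTRODUCTION

Squared error clustering is routinely applied to data whose dimension is comparable to the sample size or far above it. It returns clusters whether or not the data contain any. This paper determines the sizes of the two clusters it returns when the data contain none.

We work with the model of Koepke and Clarke [1],

$$\mathbf Y=\mathbf x+\boldsymbol\varepsilon, \tag{1}$$

in which the $n$ columns of $\mathbf Y$ are observations in $\mathbb R^D$, $\mathbf x$ is non-random and $\boldsymbol\varepsilon$ is noise. They show that, for a weak signal, the probability $\xi_D$ that one fixed partition costs less than another tends to $1/2$ as $D\to\infty$. They also compare even and uneven splits, such as 50–50 against 65–35. The other costs they examine are biased toward particular cluster sizes, while squared error is not.

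In practice, however, partitions are optimized. So we ask how the *best* 65–35 split of noise compares with the *best* 50–50 split, and whether there is an answer that does not depend on the dimension or on the correlations among the features.

Counting partitions does not settle this. Nearly all partitions into three clusters have nearly equal parts, and on Gaussian noise they all have the same distribution of cost. Yet in dimension one the best has proportions near $.27$, $.46$ and $.27$.

For two clusters there is a universal answer. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put

$$\rho(\alpha)=\frac{\exp\{-\Phi^{-1}(\alpha)^2\}}{4\alpha(1-\alpha)},\qquad 0<\alpha<1. \tag{2}$$

We show that requiring proportions $\alpha$ and $1-\alpha$ costs at least as much, in between-cluster sum of squares, as discarding all but a fraction $\rho(\alpha)$ of the sample. For instance, $\rho(.35)\approx.95$ and $\rho(.10)\approx.54$. No smaller function has this property. We deduce that the optimal partition is asymptotically a bisection, with no condition on $D$ or on the covariance. This class of distributions is exactly the null hypothesis of the SigClust test [2].

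The tendency of $K$-means to produce equal clusters has long been observed; see [3] and the discussion and Gaussian simulations in [4]. For fixed $D$, the bisection property follows from consistency theory and the population solution [5, 6, 7]. In dimension one, $\rho$ is the classical efficiency of cutting a normal variable at a quantile other than its median [8]. Consistency arguments do not apply when $D$ is of order $n$ or larger, because the optimum can then be determined by chance features of the sample. In sufficiently high dimension almost every partition is even a fixed point of Lloyd's algorithm [9]. Our results concern the global optimum.

The closest high dimensional results come from spin glass theory. For spherical noise and $D\gg n$, the best split of a given size reduces to a centered Sherrington–Kirkpatrick model, for which Jagannath and Sen [10] give a variational formula. For $D$ proportional to $n$, the best bisection is the ground state of a Hopfield model. Its free energy was recently identified in [11, 12], and [13] treats related non-convex models with external fields. These works evaluate particular models. To our knowledge, neither the bound involving (2) nor the bisection property in general dimension has been obtained before. Balance is not automatic in such models either, since the Potts spin glass with many colors has unbalanced ground states [14, 15].

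Our proof compares two optimization problems without evaluating either. It exchanges observations a block at a time, in the manner of the cavity method [16], and uses Panchenko's ultrametricity theory [17] to reduce each exchange to a partial differential equation. These tools are standard. The new step is a sharp inequality for that equation.

Section 2 gives the setting, and Section 3 states the main theorems and their consequences for model (1). Section 4 proves the inequality for one observation, and Section 5 extends it to the sample. Section 6 gives examples, including sharpness. The remaining proofs are in the Appendix.

## 2 FORMAL SETTING

We write $|\cdot|$ for Euclidean norm or cardinality and $\|\cdot\|$ for operator norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Ties in maxima are broken uniformly at random.

### 2.1 Costs and Contrasts

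**Definition 2.1.** *For $A\subset\{1,\dots,n\}$ with $|A|=k$ and $0<k<n$, the contrast of $A$ is the unit vector*
$$v_A=\frac{\mathbf 1_A-(k/n)\mathbf 1}{\sqrt{k(n-k)/n}}.$$
*Let $\mathcal S_{n,k}=\{v_A:|A|=k\}$, and let $\mathcal C_n=\{\pm n^{-1/2}\}^n$.*

The squared error cost is the sum of squared distances from the points to their cluster means. The analysis of variance identity gives

$$\mathsf{cost}(\mathbf Y,\{A,A^c\})=\sum_{i=1}^n|\mathbf Y_i-\overline{\mathbf Y}|^2-|\mathbf Yv_A|^2. \tag{3}$$

So minimizing the cost means maximizing the between-cluster sum of squares $|\mathbf Yv_A|^2$. We write $L_k$ for the least cost among partitions with $|A|=k$.

### 2.2 Noise

Unless stated otherwise, $\mathbf x=0$ and $\boldsymbol\varepsilon=\Sigma^{1/2}Z$. Here $Z$ is a $D\times n$ matrix of independent standard normals and $\Sigma\ne0$ is any covariance matrix.

For two distinct partitions, the reflection of $\mathbb R^n$ that exchanges their contrasts fixes $\mathbf 1$ and preserves the law of $\boldsymbol\varepsilon$. Their costs are therefore exchangeable, and $\xi_D=1/2$ exactly.

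**Definition 2.2.** *Let $W=\boldsymbol\varepsilon^T\boldsymbol\varepsilon-(\operatorname{tr}\Sigma)I$. For a finite set $V$ of unit vectors, the gain from optimizing over $V$ is*
$$M(V)=\mathrm E\max_{v\in V}v^TWv=\mathrm E\max_{v\in V}|\boldsymbol\varepsilon v|^2-\operatorname{tr}\Sigma .$$
*The scale of the noise is $s_n=n\|\Sigma\|+\sqrt{n\operatorname{tr}\Sigma^2}$.*

Vectors with fewer than $n$ coordinates are padded with zeros. The scale is the right one, since $cs_n\le M(\mathcal C_n)\le Cs_n$ for $n\ge2$. The lower bound is proved in Appendix A.2, and the upper bound is contained in the following standard estimates.

**Theorem 2.3.** *Let $n\ge2$ and let $V,V'$ be finite sets of unit vectors in $\mathbb R^n$.*

A. *$\mathrm E\|W\|^2\le Cs_n^2$. Consequently, if the maximizer $v$ over $V$ can be moved to a point $v'\in V'$ with $\mathrm E|v-v'|^2\le\delta^2$, then $M(V)\le M(V')+C\delta s_n$.*

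B. *$0\le M(V)\le C\|\Sigma\|\log(2|V|)+C\sqrt{\operatorname{tr}\Sigma^2\,\log(2|V|)}$.*

C. *$(\mathrm E\|\Sigma Z\|^p)^{1/p}\le Cs_n/\sqrt n$ for $2\le p\le2n$. Also, for $0<t\le1$,*
$$\mathrm P\Big(\big|\max_{v\in V}v^TWv-M(V)\big|>ts_n\Big)\le Ce^{-ct^2n}.$$

D. *$M(\mathcal C_n)\le M(\mathcal S_{n,\lfloor n/2\rfloor})+Cn^{-1/4}s_n$.*

*Proof.* See Appendix A.1. □

We also need two facts about the function $\mu(z)=2\Phi(z)-1$.

**Lemma 2.4.** *For all real $a$ and $z$,*
$$1-\mu\big(\sqrt{a^2+z^2}\big)^2\ge(1-\mu(a)^2)(1-\mu(z)^2). \tag{4}$$
*Also, $1-\rho(\alpha)\ge c(\alpha-1/2)^2$ for $0<\alpha<1$.*

*Proof.* The quantity $1-\mu(z)^2$ is the standard normal measure of the complement of the square $[-|z|,|z|]^2$. In polar coordinates it equals $\mathrm Ee^{-z^2\Theta}$, where $\Theta=1/(2\cos^2\vartheta)$ and $\vartheta$ is uniform on $[0,\pi/4]$. Two decreasing functions of $\Theta$ are nonnegatively correlated, which gives (4).

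Now let $z=\Phi^{-1}(\alpha)$. Since $\mathrm E\Theta=2/\pi$, Jensen's inequality gives $4\alpha(1-\alpha)\ge e^{-2z^2/\pi}$. Hence $\rho(\alpha)\le e^{-(1-2/\pi)z^2}$, and $|z|\ge\sqrt{2\pi}\,|\alpha-1/2|$. □

## 3 A BISECTION THEOREM FOR SQUARED ERROR LOSS

The argument has two parts. First, an uneven split is worth no more than an even split of a smaller sample. Second, a smaller sample is worth strictly less.

### 3.1 Asymptotic Behavior

The first part is our main inequality.

**Theorem 3.1.** *There is a numerical sequence $\delta_n\to0$ such that, for all $D$, all $\Sigma$ and all $0<k<n$,*
$$M(\mathcal S_{n,k})\le M(\mathcal C_{n'})+\delta_ns_n,\qquad n'=\max\{2,\lceil\rho(k/n)\,n\rceil\}. \tag{5}$$
*The same holds with the bisections $\mathcal S_{n',\lfloor n'/2\rfloor}$ in place of $\mathcal C_{n'}$. If $\Sigma$ has rank one and $k/n\to\alpha\in(0,1)$, the two sides of (5) agree up to $o(s_n)$.*

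Inequality (5) is proved in Section 5, and its sharpness in Section 6.1. The version for bisections follows from Theorem 2.3D, because $n^{-1/4}s_n$ increases with $n$.

The second part holds at every sample size.

**Theorem 3.2.** *For $2\le n'\le n$,*
$$M(\mathcal C_n)\ge M(\mathcal C_{n'})+c\,(1-n'/n)\,s_n.$$

*Proof.* See Appendix A.2. □

Together these give the following.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. For each $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for all $n$, $D$ and $\Sigma$, with probability at least $1-C_\eta e^{-c_\eta n}$,*
$$L_k\ge L_{\lfloor n/2\rfloor}+c_0\Big(\frac kn-\frac12\Big)^2s_n\quad\text{whenever }\Big|\frac kn-\frac12\Big|\ge\eta. \tag{6}$$
*In particular, on this event both clusters of the optimal partition have size within $\eta n$ of $n/2$.*

*Proof.* Theorems 3.1, 3.2 and 2.3D, with Lemma 2.4, give
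$$M(\mathcal S_{n,\lfloor n/2\rfloor})-M(\mathcal S_{n,k})\ge\{c(k/n-1/2)^2-o(1)\}s_n,$$
uniformly in $k$, $D$ and $\Sigma$. Apply Theorem 2.3C to each of the $n-1$ sets $\mathcal S_{n,k}$, with $t$ a small multiple of $\eta^2$. By (3), this proves (6) once $n$ exceeds a bound depending only on $\eta$. Smaller $n$ are covered by enlarging $C_\eta$. □

### 3.2 Connection to the Impossibility Regime

The gap in (6) is of the same order as the entire gain from optimization. It therefore survives perturbations of the model.

**Corollary 3.4.** *In model (1) with Gaussian noise, suppose $\|\mathbf x\|^2=o(s_n)$ as $n\to\infty$, with $D$ and $\Sigma$ varying arbitrarily. Then the proportions of the two optimal clusters tend to $1/2$ in probability.*

*Proof.* For a unit vector $v$, the signal changes $|\mathbf Yv|^2$ by at most $\|\mathbf x\|^2+2\|\mathbf x^T\boldsymbol\varepsilon\|$. The matrix $\mathbf x^T\Sigma^{1/2}$ has rank at most $n$, so the usual bound on the norm of a Gaussian matrix gives
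$$\mathrm E\|\mathbf x^T\boldsymbol\varepsilon\|\le C\sqrt{n\|\Sigma\|}\,\|\mathbf x\|\le C\sqrt{s_n}\,\|\mathbf x\|=o(s_n).$$
Now use (6). □

The scale $s_n$ cannot be enlarged. Suppose $\mathbf x=av_A^T$ with $|a|^2/s_n\to\infty$. The same estimate and Theorem 2.3A show that the optimal contrast $v$ satisfies $|\langle v,v_A\rangle|\to1$ in probability, however uneven $A$ is.

The next corollary takes limits in the order used in [1] and drops normality.

**Corollary 3.5.** *Let the entries of $\boldsymbol\varepsilon$ be i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. Suppose that, for each $n$, $\sum_{d,i}x_{di}^2=o(\sqrt D)$ as $D\to\infty$. If $\hat k$ is the size of an optimal cluster, then for every $\eta>0$,*
$$\lim_{n\to\infty}\limsup_{D\to\infty}\mathrm P\big(|\hat k/n-1/2|\ge\eta\big)=0.$$

*Proof.* Fix $n$. The matrices $\mathbf x^T\mathbf x/\sqrt D$ and $\mathbf x^T\boldsymbol\varepsilon/\sqrt D$ tend to zero in probability. By the central limit theorem, $(\mathbf Y^T\mathbf Y-DI)/\sqrt D$ converges in law to a symmetric matrix with independent centered normal entries. These have variance $1$ off the diagonal and $\mathrm E\varepsilon_{11}^4-1$ on it.

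For a symmetric matrix, define its gap as the maximum of its quadratic form over $\mathcal S_{n,\lfloor n/2\rfloor}$, minus the maximum over all $\mathcal S_{n,k}$ with $|k/n-1/2|\ge\eta$. The gap is a continuous function of the matrix.

For normal noise, $s_n\ge\sqrt{nD}$. Theorem 3.3 is uniform in $D$, so the limit matrix has gap at least $c_0\eta^2\sqrt n$ with probability at least $1-C_\eta e^{-c_\eta n}$. For other noise only the diagonal of the limit changes, and this alters the gap by $O_P(\sqrt{\log n})$. The gap is thus positive with probability tending to one, and the portmanteau theorem finishes the proof. □

## 4 AN INEQUALITY FOR ONE OBSERVATION

### 4.1 The Parisi Equation

Let $\gamma\ge0$ be a right-continuous step function on $[0,1)$, and put $\Gamma(t)=\int_t^1\gamma$. For a Lipschitz function $f$ on $\mathbb R^\ell$, let $\Psi$ solve

$$\partial_t\Psi+\tfrac12\big(\Delta\Psi+\gamma(t)|\nabla\Psi|^2\big)=0,\qquad\Psi(1,\cdot)=f. \tag{7}$$

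Explicitly, if $\gamma=y$ on $[t,t')$ and $g$ is standard normal, then

$$\Psi(t,h)=y^{-1}\log\mathrm E\exp\{y\Psi(t',h+\sqrt{t'-t}\,g)\}, \tag{8}$$

read as a plain expectation when $y=0$. Time derivatives are taken from the right.

Define $\Lambda_\gamma(f)=\Psi(0,0)$. By (8), $\Lambda_\gamma$ is monotone in $f$ and additive over functions of disjoint sets of coordinates. It also satisfies $\Lambda_\gamma(bf)=b\Lambda_{b\gamma}(f)$ for $b>0$.

In the rest of this section, $\Psi$ is the one-dimensional solution with $f(h)=|h|$. For $t<1$ it is even and smooth in $h$, with $|\Psi_h|<1$. Moreover $\Psi_{hh}>0$. Indeed, differentiating (8) writes $\Psi_{hh}(t,h)$ as a tilted mean of $\Psi_{hh}(t',\cdot)$ plus $y$ times a variance, and $\Psi_{hh}(1,\cdot)=2\delta_0$. Comparison with the terminal conditions $\pm h$, and the bound $\Psi_h^2\le1$ in (7), give

$$|h|\le\Psi(t,h)-\Gamma(t)/2\le\mathrm E|h+\sqrt{1-t}\,g|. \tag{9}$$

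So $\Psi_h(t,\cdot)$ maps $\mathbb R$ onto $(-1,1)$. We parametrize the Legendre transform of $\Psi$ by normal quantiles:

$$u_\gamma(t,z)=\min_h\{\Psi(t,h)-\mu(z)h\}-\Gamma(t)/2. \tag{10}$$

For $t<1$, the minimizer $h(t,z)$ solves $\Psi_h(t,h)=\mu(z)$. It is smooth and odd in $z$, with $h_z=2\varphi(z)/\Psi_{hh}>0$. From (7) and (9),

$$0\le u\le2\sqrt{1-t}\,\varphi(z),\qquad u_z=-2\varphi h,\qquad-u_t=\frac{\varphi}{h_z}-\frac\gamma2(1-\mu^2). \tag{11}$$

Differentiating the last identity in $z$ gives

$$-h_t=\frac12\Big(\frac z{h_z}+\frac{h_{zz}}{h_z^2}\Big)-\gamma\mu. \tag{12}$$

When $\gamma=0$, $h=\sqrt{1-t}\,z$ is linear. The next lemma says that a nonzero $\gamma$ can bend it in only one direction.

**Lemma 4.1.** *For $t<1$, the smooth even function $r(t,z)=h(t,z)/z$ is nondecreasing in $z\ge0$.*

*Proof.* We first control $r$ for large $z$ and for $t$ near one. The function $m=\Psi_h$ satisfies $m_t+\frac12m_{hh}+\gamma mm_h=0$. By convexity and (9), $m(s,h)\to\operatorname{sign}h$ as $s\to1$, uniformly away from $h=0$.

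Let $B$ be a Brownian motion started from $h>0$ at time $t$. Until $B$ hits zero, $m(s,B_s)$ has drift $-\gamma mm_h\le0$. On the other hand, $m(s,B_s+\int_t^s\gamma)$ has drift $\gamma(1-m)m_h\ge0$. Both processes are bounded. Stopping the first at zero and letting $s\to1$ gives
$$\mu\Big(\frac h{\sqrt{1-t}}\Big)\le m(t,h)\le\mu\Big(\frac{h+\Gamma(t)}{\sqrt{1-t}}\Big).$$
Hence, for $z>0$,

$$\max\{0,\sqrt{1-t}-\Gamma(0)/z\}\le r(t,z)\le\sqrt{1-t}. \tag{13}$$

Suppose now that $r(t,z_1)-r(t,z_2)$ is positive somewhere on $\{0\le t<1,\ 0\le z_1\le z_2\}$. By (13), wherever this difference is at least $\delta>0$ we have $\sqrt{1-t}\ge\delta$ and $z_2\le\Gamma(0)/\delta$. So it attains a positive maximum, at a point with $z_1<z_2$.

There $z_1$ is a local maximum of $r(t,\cdot)$, by evenness if $z_1=0$, and $z_2$ is a local minimum. At both points $r_z=0$ and so $h_z=r>0$. By (12),
$$-r_t=\frac1{2h_z}+\frac{r_{zz}+2r_z/z}{2h_z^2}-\gamma\,\frac{\mu(z)}z,$$
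with the limiting values at $z=0$, where $r_z/z=r_{zz}$.

The first term is strictly smaller at $z_1$ than at $z_2$. The second is nonpositive at $z_1$ and nonnegative at $z_2$. The third is no larger at $z_1$ than at $z_2$, because $\mu(z)/z$ decreases on $[0,\infty)$. Thus $r_t(t,z_1)>r_t(t,z_2)$, and the difference increases with $t$. This contradicts maximality. □

### 4.2 Comparing Uneven and Even Labels

The next theorem is the source of the function $\rho$. Its proof uses the substitution $z\mapsto\sqrt{z^2+a^2}$, which multiplies the normal density by a constant.

**Theorem 4.2.** *Let $a>0$, and let $\gamma$ and $\tilde\gamma$ be step functions with*
$$0\le\tilde\gamma\le e^{a^2/2}(1-\mu(a)^2)\,\gamma.$$
*Then $e^{a^2/2}u_\gamma(0,a)\le u_{\tilde\gamma}(0,0)$, with equality when $\gamma=0$.*

*Proof.* Let $h,r$ belong to $\gamma$, and $\tilde u,\tilde h$ to $\tilde\gamma$. Put $\zeta=\sqrt{z^2+a^2}$ and
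$$F(t,z)=e^{a^2/2}u_\gamma(t,\zeta).$$
Since $e^{a^2/2}\varphi(\zeta)=\varphi(z)$, (11) gives
$$0\le F\le2\sqrt{1-t}\,\varphi(z),\qquad F_z=-2\varphi(z)\,z\,r(t,\zeta).$$
By Lemma 4.1 and the inequality $z^2/\zeta\le\zeta$,

$$\partial_z\{z\,r(t,\zeta)\}=r(t,\zeta)+\frac{z^2}\zeta r_z(t,\zeta)\le r(t,\zeta)+\zeta r_z(t,\zeta)=h_z(t,\zeta). \tag{14}$$

We claim that $F\le\tilde u$. If not, then $F-\tilde u-\delta(1-t)$ is positive somewhere for some $\delta>0$. By the bounds on $F$ and $\tilde u$, it attains its maximum at a point $(t,z)$ with $t<1$.

At that point $(F-\tilde u)_z=-2\varphi(z)\{zr(t,\zeta)-\tilde h(t,z)\}$ vanishes, and its derivative in $z$ is nonpositive. With (14), this gives $0<\tilde h_z(t,z)\le h_z(t,\zeta)$. Using (11), (4) and the hypothesis on $\tilde\gamma$, we find
$$-F_t=\frac{\varphi(z)}{h_z(t,\zeta)}-\frac\gamma2e^{a^2/2}(1-\mu(\zeta)^2)\le\frac{\varphi(z)}{\tilde h_z(t,z)}-\frac{\tilde\gamma}2(1-\mu(z)^2)=-\tilde u_t .$$
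So the right derivative in $t$ of $F-\tilde u-\delta(1-t)$ is at least $\delta$, a contradiction.

Taking $t=z=0$ proves the inequality. When $\gamma=0$, both sides equal $2\varphi(0)$. □

We use this theorem for a block of $\ell$ observations.

**Corollary 4.3.** *Let $0<j<\ell$ and $\ell'=\lceil\rho(j/\ell)\ell\rceil$. Define*
$$f(y)=\sqrt\ell\max_{v\in\mathcal S_{\ell,j}}\langle v,y\rangle,\qquad\tilde f(y)=\sqrt\ell\max_{v\in\mathcal C_{\ell'}}\langle v,y\rangle$$
*on $\mathbb R^\ell$ and $\mathbb R^{\ell'}$ respectively. Then $\Lambda_\gamma(f)\le\Lambda_\gamma(\tilde f)$ for every $\gamma$.*

*Proof.* If $j=\ell/2$, then $\ell'=\ell$ and $f\le\tilde f$. By symmetry we may assume $j>\ell/2$. Put $a=\Phi^{-1}(j/\ell)$, $m=\mu(a)$ and $\kappa=\sqrt{1-m^2}$.

For $v\in\mathcal S_{\ell,j}$, the entries of $\sqrt\ell\,v$ are $(\pm1-m)/\kappa$ and they sum to zero. Hence, for every real $h$,

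$$f(y)\le\kappa^{-1}\sum_{i=1}^\ell\{|y_i+h|-m(y_i+h)\}. \tag{15}$$

Direct substitution shows that the solution of (7) with terminal condition $|h|-mh$ is
$$\Psi(t,h-m\Gamma(t))-mh+m^2\Gamma(t)/2.$$
At $t=0$, its minimum over $h$ is $u_\gamma(0,a)+\kappa^2\Gamma(0)/2$. Apply this with $\gamma/\kappa$ in place of $\gamma$. Monotonicity, additivity and scaling turn (15) into
$$\Lambda_\gamma(f)\le\ell\{\kappa^{-1}u_{\gamma/\kappa}(0,a)+\Gamma(0)/2\}.$$

Next put $\theta=\sqrt{\ell'/\ell}$, so that $\tilde f(y)=\theta^{-1}\sum_i|y_i|$. The same properties give
$$\Lambda_\gamma(\tilde f)=\ell\{\theta\,u_{\gamma/\theta}(0,0)+\Gamma(0)/2\}.$$
By (2), $\theta\ge e^{-a^2/2}/\kappa$. So Theorem 4.2 applies to the pair $\gamma/\kappa$ and $\gamma/\theta$. Since $u\ge0$, it yields
$$\kappa^{-1}u_{\gamma/\kappa}(0,a)\le\kappa^{-1}e^{-a^2/2}u_{\gamma/\theta}(0,0)\le\theta\,u_{\gamma/\theta}(0,0).\qquad\square$$

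## 5 FROM ONE OBSERVATION TO THE SAMPLE

### 5.1 Exchanging Blocks

We need three results from [17]. Consider a random probability measure on unit vectors. Write $\langle\cdot\rangle$ for the average over independent draws $w^1,w^2,\dots$ from it, and $R_{ij}=w^i\cdot w^j$ for their overlaps. Let $X(w)\in\mathbb R^\ell$ be independent of the measure, with coordinates that are independent centered Gaussian processes of covariance $w\cdot w'$.

**P1. Perturbation** [17, Theorem 3.2]. Let $H_N$ be a random function on a finite set $T_N$ of unit vectors. Let $g_p$ be centered Gaussian processes with covariance $(w\cdot w')^p$, independent of each other and of $H_N$. Put $g_\omega=\sum_{p\ge1}2^{-p}\omega_pg_p$, and let $t_N\to\infty$. Suppose that $\log\sum_w\exp\{H_N(w)+t_Ng_\omega(w)\}$ has mean absolute deviation $o(t_N^2)$, uniformly over $\omega\in[0,3]^{\mathbb N}$. Consider the measure proportional to $\exp(H_N+t_Ng_\omega)$. For $p\ge1$, $q\ge2$ and bounded measurable $\psi$ of $(R_{ij})_{i,j\le q}$, the quantity

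$$\Big|\mathrm E\langle\psi R_{1,q+1}^p\rangle-\frac1q\mathrm E\langle\psi\rangle\,\mathrm E\langle R_{12}^p\rangle-\frac1q\sum_{i=2}^q\mathrm E\langle\psi R_{1i}^p\rangle\Big| \tag{16}$$

tends to zero on average over i.i.d. $\omega_p$ uniform on $[1,2]$. This is stated in [17] for the cube. Its proof, by convexity in $\omega_p$ and Gaussian integration by parts, uses only that all configurations have norm one.

**P2. Structure** [17, Theorems 2.13, 2.14, 2.16 and 2.17]. Suppose a limit in law of overlap arrays makes all the quantities (16) vanish, that is, it satisfies the Ghirlanda–Guerra identities. Then it is also a limit in law of overlap arrays of Ruelle probability cascades with levels $0=q_0<\dots<q_r=1$.

**P3. Evaluation** [17, Theorem 2.9]. For such a cascade, with parameters $0<\zeta_0<\dots<\zeta_{r-1}<1$, and for Lipschitz $f$ and $\beta>0$,
$$\mathrm E\log\langle e^{\beta f(X(w))}\rangle=\beta\Lambda_\gamma(f),\qquad\text{where }\gamma=\beta\zeta_i\text{ on }[q_i,q_{i+1}).$$

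**Theorem 5.1.** *Let $f$ and $\tilde f$ be Lipschitz on $\mathbb R^\ell$ and $\mathbb R^{\ell'}$, with $\Lambda_\gamma(f)\le\Lambda_\gamma(\tilde f)$ for all $\gamma$. Let $T_N$ be finite sets of unit vectors with $\log|T_N|=O(N)$. Let $X_b$ and $\tilde X_b$ be independent processes as above, of dimensions $\ell$ and $\ell'$. Then*
$$\mathrm E\max_{w\in T_N}\sum_{b=1}^Nf(X_b(w))\le\mathrm E\max_{w\in T_N}\sum_{b=1}^N\tilde f(\tilde X_b(w))+o(N).$$

*Proof.* Fix $\beta>0$. We first check that $\mathrm E\log\langle e^{\beta f(X)}\rangle$ is continuous in the law of the overlap array. Let $f_K$ be $f$ truncated at $\pm K$. Then
$$\big|\log\langle e^{\beta f}\rangle-\log\langle e^{\beta f_K}\rangle\big|\le\big\langle|e^{\beta f}-e^{\beta f_K}|\big\rangle\big\langle e^{-\beta f}+e^{-\beta f_K}\big\rangle.$$
Each $X(w)$ is standard normal. By Cauchy–Schwarz, the expectation of the right side therefore tends to zero as $K\to\infty$, uniformly over the measure. For $f_K$, approximate the logarithm uniformly by polynomials. Each moment $\mathrm E\langle e^{\beta f_K}\rangle^q$ is the expectation of a bounded continuous function of $(R_{ij})_{i,j\le q}$, which proves the continuity.

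Now put $t_N=N^{1/3}$ and, for $0\le j\le N$, define
$$F_j(\omega)=\mathrm E\log\sum_{w\in T_N}\exp\Big\{\beta\sum_{b\le j}f(X_b(w))+\beta\sum_{b>j}\tilde f(\tilde X_b(w))+t_Ng_\omega(w)\Big\}.$$
Let $\langle\cdot\rangle_j$ refer to the measure defined by this exponent with block $j$ omitted. Then

$$F_j(\omega)-F_{j-1}(\omega)=\mathrm E\log\langle e^{\beta f(X_j)}\rangle_j-\mathrm E\log\langle e^{\beta\tilde f(\tilde X_j)}\rangle_j. \tag{17}$$

By Jensen's inequality, both terms are bounded uniformly in $N$, $j$ and $\omega$. We claim that

$$\limsup_{N\to\infty}\max_{1\le j\le N}\mathrm E_\omega(F_j-F_{j-1})\le0. \tag{18}$$

Suppose not. Then there are $\delta>0$, a subsequence and indices $j_N$ for which (17) exceeds $\delta$ on a set of $\omega$ whose probability is bounded away from zero.

The logarithm of the normalizing sum for $\langle\cdot\rangle_{j_N}$ is an $O(\sqrt N)$-Lipschitz function of the underlying standard normals. Its mean absolute deviation is thus $O(\sqrt N)=o(t_N^2)$, and P1 applies. Take a weighted sum of the countably many quantities (16) in which $\psi$ is a monomial. Its average over $\omega$ tends to zero. So we can choose $\omega^N$ for which all these quantities tend to zero while (17) still exceeds $\delta$.

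Pass to a further subsequence along which the overlap array converges in law. By P2, P3 and the continuity proved above, the limit of (17) is a limit of numbers $\beta\{\Lambda_\gamma(f)-\Lambda_\gamma(\tilde f)\}\le0$. This contradiction proves (18).

Summing over $j$ gives $\mathrm E_\omega(F_N-F_0)\le o(N)$. By Jensen's inequality, removing $t_Ng_\omega$ changes each term by $O(t_N^2)=o(N)$. Finally, $\beta^{-1}\log\sum_we^{\beta H(w)}$ is within $\beta^{-1}\log|T_N|$ of $\max H$. Divide by $\beta N$, let $N\to\infty$, and then let $\beta\to\infty$. □

### 5.2 Arbitrary Sets of Directions

For a compact subset $T$ of the unit ball of $\mathbb R^D$, put
$$\mathcal W(T,V)=\mathrm E\max_{w\in T,\,v\in V}w^TZv.$$
Squared error corresponds to an ellipsoid $T$, but the next result holds for any $T$. For example, sparse directions correspond to selecting features jointly with the partition.

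**Theorem 5.2.** *Suppose $D=O(n)$, $k/n\to\alpha\in(0,1)$, $n'\le n$ and $n'/n\to\rho(\alpha)$. Then, for any sequence of such sets $T$,*
$$\mathcal W(T,\mathcal S_{n,k})\le\mathcal W(T,\mathcal C_{n'})+o(\sqrt n).$$

*Proof.* Since $\mathrm E\|Z\|^2=O(n)$, moving the maximizing $w$ or $v$ by $\delta$ in root mean square changes the expected value by $O(\delta\sqrt n)$. We use this repeatedly.

First we reduce to finite sets of unit vectors. Replace $T$ by a $\delta$-net with at most $(3/\delta)^D$ points, and round their norms down to multiples of $\delta$. The result is a union of at most $1+1/\delta$ sets of constant norm. The maximum over each is 1-Lipschitz in $Z$ and so has variance at most one. Hence the expected overall maximum exceeds the largest of their expectations by at most $1+1/\delta$. As $\delta$ is arbitrary, we may rescale and assume that $T$ consists of $e^{O(n)}$ unit vectors.

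Fix a large $\ell$, and put $j=\lfloor\alpha\ell\rfloor$ and $N=\lfloor n/\ell\rfloor$. Divide the first $N\ell$ observations into blocks of size $\ell$, and let
$$V=\{N^{-1/2}(v_1,\dots,v_N):v_b\in\mathcal S_{\ell,j}\}.$$

By exchangeability, the set $A$ that maximizes over $\mathcal S_{n,k}$ is uniform among sets of size $k$. Its count in each block is hypergeometric, and differs from $j$ by $O(\sqrt\ell)$ on average. Reassign points so that every block has count $j$, and drop the last $n-N\ell$ points. This moves $v_A$ to a point $v'\in V$. The entries of both vectors are $O(n^{-1/2})$, and on average $O(n/\sqrt\ell)$ points are reassigned. So $\mathrm E|v_A-v'|^2=O(\ell^{-1/2})+o(1)$, and
$$\mathcal W(T,\mathcal S_{n,k})\le\mathcal W(T,V)+\{O(\ell^{-1/4})+o(1)\}\sqrt n.$$

Apply Theorem 5.1 to the functions of Corollary 4.3, and divide by $\sqrt{N\ell}$. This gives
$$\mathcal W(T,V)\le\mathcal W(T,\mathcal C_{N\ell'})+o(\sqrt n).$$
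Finally, $N\ell'/n\to\ell'/\ell$, which tends to $\rho(\alpha)$ as $\ell\to\infty$. So the Hausdorff distance between $\mathcal C_{N\ell'}$ and $\mathcal C_{n'}$ vanishes as $n\to\infty$ and then $\ell\to\infty$. □

### 5.3 Removing the Restriction on the Dimension

Small eigenvalues of $\Sigma$ matter only through their sum of squares. This is a Lindeberg argument, as in [18] and, for the Hopfield model, [19]. Let $G$ be a symmetric $n\times n$ matrix with independent centered normal entries, of variance 1 off the diagonal and 2 on it.

**Lemma 5.3.** *Let $\Sigma=\Sigma_0\oplus\Sigma_1$, with $\|\Sigma_1\|\le\eta\le1/27$ and $b=\operatorname{tr}\Sigma_1^2\le n$. Let $W_0$ be the matrix $W$ for $\Sigma_0$, independent of $G$. If $|V|\le2^n$, then*
$$\Big|M(V)-\mathrm E\max_{v\in V}v^T(W_0+\sqrt b\,G)v\Big|\le C\eta^{1/3}n.$$

*Proof.* See Appendix A.3. □

*Proof of (5).* It suffices to obtain an error $o(s_n)$ along an arbitrary sequence of $(D,\Sigma,k)$ with $k/n\to\alpha\in[0,1]$. Scale $\Sigma$ so that $s_n=n$. Then $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma^2\le n$.

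If $\alpha$ is 0 or 1, then $\log|\mathcal S_{n,k}|=o(n)$. Theorem 2.3B gives $M(\mathcal S_{n,k})=o(n)$ and $M(\mathcal C_{n'})\ge0$, as required.

Otherwise fix $\eta\le1/27$. At most $n/\eta^2$ eigenvalues exceed $\eta$. Let $b$ be the sum of squares of the rest, and replace them by $\lceil b/\eta^2\rceil$ equal eigenvalues with the same sum of squares. The new matrix $\Sigma'$ has norm at most one and dimension at most $2n/\eta^2+1$. By Lemma 5.3, applied to both matrices, the two gains in (5) change by at most $C\eta^{1/3}n$.

For $\Sigma'$, let $T$ be the image of the unit ball under $\Sigma'^{1/2}$. Then $\mathcal W(T,V)=\mathrm E\max_{v\in V}|\Sigma'^{1/2}Zv|=O(\sqrt n)$. This maximum has variance at most one, so the gain under $\Sigma'$ is
$$\mathcal W(T,V)^2-\operatorname{tr}\Sigma'+O(1).$$
Theorem 5.2 now gives (5) for $\Sigma'$, with error $o(n)$. Letting $\eta\to0$ completes the proof. □

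## 6 EXAMPLES

### 6.1 One Dominant Direction

Let $\Sigma$ have rank one and norm one, so that $s_n\sim n$. The best cluster of size $k$ consists of the $k$ largest or the $k$ smallest observations. If $k/n\to\alpha$ and $z=\Phi^{-1}(\alpha)$, the law of large numbers and Theorem 2.3A give
$$M(\mathcal S_{n,k})=\frac{\varphi(z)^2}{\alpha(1-\alpha)}\,n+o(n)=\frac2\pi\rho(\alpha)\,n+o(n).$$
On the other hand, $M(\mathcal C_{n'})=\frac2\pi(n'-1)$. This proves the last assertion of Theorem 3.1, and shows that $\rho(\alpha)$ cannot be lowered at any $\alpha$. Measured in equivalent sample size, dimension one is thus the most favorable case for uneven splits.

### 6.2 Many Weak Directions

Suppose $n\|\Sigma\|^2=o(\operatorname{tr}\Sigma^2)$, as for spherical noise with $D\gg n$. It is known that $\mathrm E\max_{v\in\mathcal C_n}v^TGv\sim2P_*\sqrt n$, where $P_*\approx.763$ is the Sherrington–Kirkpatrick ground state constant [20]. Scale so that $\operatorname{tr}\Sigma^2=n$, and apply Lemma 5.3 with $\Sigma_1=\Sigma$. With Theorem 3.1, this gives
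$$M(\mathcal S_{n,k})\le\big\{2P_*\sqrt{\rho(k/n)}+o(1)\big\}\sqrt{n\operatorname{tr}\Sigma^2},$$
uniformly in $k$. By Theorem 2.3D, equality holds for $k=\lfloor n/2\rfloor$. This is a closed-form bound, at every cluster size, on the centered model of [10].

By Theorem 2.3C, the between-cluster sum of squares of the optimal partition is therefore
$$\operatorname{tr}\Sigma+\{2P_*+o_P(1)\}\sqrt{n\operatorname{tr}\Sigma^2}.$$

### 6.3 Three Clusters

For $D=1$, the optimal three-point quantizer of the normal law has boundaries at about $\pm.612$ [21]. By consistency [6], the optimal sample clusters have limiting proportions of about $.27$, $.46$ and $.27$. So the analogue of Theorem 3.3 is false for three clusters. We do not know whether it holds for spherical noise with $D\gg n$. We also have no rate for $\delta_n$ in Theorem 3.1, because Theorem 5.1 rests on compactness.

## A APPENDIX: ADDITIONAL PROOFS

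### A.1 Proof of Theorem 2.3

For a fixed unit vector $v$, the variable $v^TWv$ has the law of $\sum_d\lambda_d(g_d^2-1)$, where $\lambda_d$ are the eigenvalues of $\Sigma$. Bernstein's inequality [22] gives
$$\mathrm P\Big(|v^TWv|>C\sqrt{t\operatorname{tr}\Sigma^2}+Ct\|\Sigma\|\Big)\le2e^{-t}.$$
A union bound over $V$ gives the upper bound in B. The lower bound holds because $\mathrm Ev^TWv=0$.

The norm $\|W\|$ is at most twice the maximum of $|v^TWv|$ over a $1/4$-net of the sphere with $9^n$ points. The same union bound gives $\mathrm E\|W\|^2\le Cs_n^2$. The rest of A follows from $|v^TWv-v'^TWv'|\le2\|W\|\,|v-v'|$ and Cauchy–Schwarz.

For C, Chevet's inequality [22] gives $\mathrm E\|\Sigma Z\|\le C(\sqrt{\operatorname{tr}\Sigma^2}+\sqrt n\|\Sigma\|)=Cs_n/\sqrt n$. This norm is $\|\Sigma\|$-Lipschitz in $Z$, so Gaussian concentration gives the moment bound.

The function $F(Z)=\max_{v\in V}v^TWv$ satisfies $|\nabla F|\le2\|\Sigma Z\|$ almost everywhere. Pisier's inequality [23] states that $\|F-\mathrm EF\|_{L^p}\le C\sqrt p\,\big\||\nabla F|\big\|_{L^p}$. Here the right side is at most $Cs_n\sqrt{p/n}$ for $2\le p\le2n$. Markov's inequality with $p=ct^2n$ gives the tail bound, which is trivial if this $p$ is below 2.

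For D, the law of $Z$ is invariant under sign changes of columns, so the maximizer $v$ is uniform on $\mathcal C_n$. Changing $O(\sqrt n)$ signs on average leaves exactly $\lfloor n/2\rfloor$ positive ones. The result is within $O(1/n)$ of a contrast $v'\in\mathcal S_{n,\lfloor n/2\rfloor}$. Thus $\mathrm E|v-v'|^2\le Cn^{-1/2}$, and A applies. □

### A.2 Proof of Theorem 3.2

*Step 1: equal weights are best.* For a unit vector $a$ with nonnegative entries, let $\mathcal C(a)=\{(\pm a_1,\dots,\pm a_n)\}$. We show that $M(\mathcal C(a))\le M(\mathcal C_n)$.

Take $a_i>a_j$, put $b^2=a_i^2+a_j^2$, and condition on the columns of $Z$ other than $Z_i$ and $Z_j$. The maximum over $\mathcal C(a)$ has the form $\max\{F(y_+),F(y_-)\}$, where $y_\pm=(a_iZ_i\pm a_jZ_j)/b$ and $F$ depends on $a_i,a_j$ only through $b$.

The vectors $y_\pm$ are standard normal with correlation $(a_i^2-a_j^2)/b^2\ge0$. They are therefore conditionally i.i.d. given a common Gaussian component, and Jensen's inequality gives
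$$\mathrm P(F(y_+)\le t,\ F(y_-)\le t)\ge\mathrm P(F(y_+)\le t)^2,$$
with equality when the correlation is zero. So replacing $a_i$ and $a_j$ by $b/\sqrt2$ does not decrease the gain. Among the maximizers of the continuous function $a\mapsto M(\mathcal C(a))$, one that minimizes $\sum a_i^4$ must then be constant. In particular, $M(\mathcal C_n)$ is nondecreasing in $n$.

*Step 2: adding observations.* Let $n=n'+\ell$ with $n',\ell\ge1$, and write $Z=(Z',Z'')$ accordingly. Let $v'\in\mathcal C_{n'}$ be the maximizer for $Z'$, and put $y=Z'v'$. Define $v''_i=\ell^{-1/2}\operatorname{sign}\langle\Sigma y,Z''_i\rangle$.

Given $y$, the signed columns of $Z''$ are i.i.d. with second moment matrix $I$. Hence $\mathrm E|\Sigma^{1/2}Z''v''|^2\ge\operatorname{tr}\Sigma$. Evaluate the quadratic form at $(\sqrt{1-t}\,v',\sqrt t\,v'')$ and use Step 1. For $0\le t\le1$,

$$M(\mathcal C_n)\ge(1-t)M(\mathcal C_{n'})+2\sqrt{t(1-t)}\sqrt{2\ell/\pi}\;\mathrm E|\Sigma y|. \tag{19}$$

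With $n'=1$ and $t=1/2$, this gives $M(\mathcal C_n)\ge c\sqrt{n\operatorname{tr}\Sigma^2}$. Choosing signs along the top eigenvector gives $M(\mathcal C_n)\ge\frac2\pi(n-1)\|\Sigma\|$. So $M(\mathcal C_n)\ge cs_n$ for all $n\ge2$.

*Step 3: a lower bound on $\mathrm E|\Sigma y|$.* Assume $n'\ge\max\{2,n/2\}$. The vector $y$ is selected from $2^{n'}$ standard normal vectors, so its density is at most $2^{n'}$ times the standard normal density. Its relative entropy is thus at most $n'\log2$. Talagrand's transportation inequality [24] then gives a coupling with a standard normal $g$ such that $\mathrm E|y-g|^2\le2n'\log2$. By convexity,
$$cs_n\le M(\mathcal C_{n'})=\mathrm E(y^T\Sigma y-g^T\Sigma g)\le2\,\mathrm E\langle\Sigma y,y-g\rangle\le C\sqrt{n\,\mathrm E|\Sigma y|^2}.$$
Theorem 2.3C gives $\mathrm E|\Sigma y|^4\le Cs_n^4/n^2$. By Hölder's inequality, $\mathrm E|\Sigma y|\ge cs_n/\sqrt n$.

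Insert this bound and $M(\mathcal C_{n'})\le Cs_n$ into (19). For $t\le1/2$,
$$M(\mathcal C_n)-M(\mathcal C_{n'})\ge\big(c\sqrt{t\ell/n}-Ct\big)s_n.$$
Taking $t$ to be a small multiple of $\ell/n$ proves the theorem for $n'\ge n/2$. For smaller $n'$, use monotonicity and the case $n'=\lceil n/2\rceil$. □

### A.3 Proof of Lemma 5.3

In an eigenbasis, $\Sigma_1$ contributes $\sum_d\lambda_d\xi_d(v)$ to $v^TWv$. Here $\xi_d(v)=\langle g_d,v\rangle^2-1$ for independent standard normal vectors $g_d$. Both $\xi_d(v)$ and $v^TGv$ are centered, with covariance $2\langle v,v'\rangle^2$. We replace the $\xi_d$ one at a time by independent copies of $v^TGv$. The resulting sum has the law of $\sqrt b\,v^TGv$.

Put $\beta=\eta^{-1/3}$, so that $\beta\eta\le1/9$, and let $F(y)=\beta^{-1}\log\sum_{v\in V}e^{\beta y(v)}$. Let $\xi$ be either of the two processes. For fixed $y$, write $\langle\cdot\rangle_t$ for the average with weights proportional to $e^{\beta(y+t\xi)}$. The third derivative of $F(y+t\xi)$ in $t$ is $\beta^2$ times a third central moment. Its absolute value is therefore at most
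$$8\beta^2\langle|\xi|^3\rangle_t\le8\beta^2\big\langle|\xi|^3e^{\beta t\xi}\big\rangle_0\big\langle e^{-\beta t\xi}\big\rangle_0.$$

Each $\xi(v)$ has law $\chi_1^2-1$ or $\mathcal N(0,2)$. For $0\le t\le\eta$ we have $2\beta t\le2/9$, so Cauchy–Schwarz bounds the expectation by $C\beta^2$, uniformly in $y$.

The first two moments of the processes agree. By Taylor's theorem, the total error from all the replacements is at most $C\beta^2\sum_d\lambda_d^3\le C\beta^2\eta n$. Replacing the maximum by $F$ costs at most $\beta^{-1}n\log2$. Both errors are at most $C\eta^{1/3}n$. □
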